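# Everywhere divergence of random kernel series and the Robbins–Monro condition for recursive kernel estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel estimator defined by stochastic approximation forgets its initial value at a point $x$ when a series $\sum_n w_nK((x-X_n)/h_n)$ diverges. We determine when, almost surely, this series diverges at every point of a compact set $U\subset\mathbb R^d$. The bandwidths may be any sequence tending to zero. The density of the observations is bounded and has a positive minimum over $U$. This minimum is either flat or, for a continuous density on the closure of an open set, attained at countably many points. For the uniform kernel of a convex set we give a necessary and sufficient condition valid for all nonnegative weights. This solves the weighted form of Dvoretzky's covering problem for homothetic convex sets in every dimension. For nonnegative compactly supported Hölder kernels with bounded weights, and for uniform kernels with $w_n=O((\log\log(1/h_n))^{-6})$, we give an explicit integral test built from the large deviations rate function of the Rosenblatt estimator.

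*Mathematics Subject Classification:* 60D05, 60F10, 62G07, 62L20.

**Key Words:** Recursive kernel estimators; Robbins–Monro condition; Dvoretzky covering; Large deviations; Exceptional points.

## 1 Introduction

Consider independent observations $X_1,X_2,\dots$ drawn from a density $f$ on $\mathbb R^d$. Given a kernel $K\ge0$, bandwidths $h_n\to0$ and stepsizes $\gamma_n\in(0,1)$, Mokkadem et al. (2009) estimate $f$ by the recursion
$$f_n(x)=(1-\gamma_n)f_{n-1}(x)+\gamma_nh_n^{-d}K\Big(\frac{x-X_n}{h_n}\Big).\tag{1}$$
It is modelled on the algorithm of Révész (1973) for a regression function $r$,
$$r_n(x)=r_{n-1}(x)+\gamma_nh_n^{-d}K\Big(\frac{x-X_n}{h_n}\Big)\big(Y_n-r_{n-1}(x)\big).\tag{2}$$
In both cases the influence of the initial value is governed by a series
$$S(x)=\sum_{n\ge1}w_nK\Big(\frac{x-X_n}{h_n}\Big),\qquad w_n\ge0 .\tag{3}$$
For (1), put $\Pi_n=\prod_{k\le n}(1-\gamma_k)$ and $w_n=\gamma_n/(\Pi_nh_n^d)$. Then $f_n(x)/\Pi_n$ increases to $f_0(x)+S(x)$. For (2), put $w_n=\gamma_nh_n^{-d}$. Then $S(x)=\infty$ is the Robbins–Monro condition that the gains at $x$ have infinite sum.

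Divergence at one fixed point is decided by the three series theorem. The algorithms, however, run at all points on the same sample. For a compact set $U$ we therefore study the property

**(D)** almost surely, $S(x)=\infty$ for every $x\in U$.

By the zero–one law, if (D) fails then almost surely $S$ is finite somewhere in $U$.

Slaoui (2013) established pointwise and uniform large deviations principles for (1). For the stepsize that makes the weights constant, he found the rate function of the Rosenblatt estimator,
$$I(t)=\sup_u\{ut-\psi(u)\},\qquad\psi(u)=\int\big(e^{uK(z)}-1\big)\,dz.\tag{4}$$
His uniform results require $\gamma_n\log(1/h_n)/h_n^d\to0$, which makes the number of distinguishable points negligible against the pointwise rate. For constant weights and $h_n=n^{-a}$ with $ad<1$, property (D) holds with much room to spare. Its exact boundary, among all weights and bandwidths, lies where the pointwise rate and the number of points compete at infinitely many scales.

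When $K$ is an indicator and $w_n\equiv1$, finding this boundary is the covering problem of Dvoretzky (1956). It was solved on the circle by Shepp (1972). Kahane (1990) treated compact subsets and homothetic simplices, Anttila and Myllyoja (2026) general laws on the line, and Zhou (2026) balls in higher-dimensional tori. The weighted question goes back to Fan and Kahane (1993). For arcs of length $\alpha/n$ with $\alpha>1$, they showed that every point lies in a number of order $\log n$ of the first $n$ arcs, which settles nonincreasing weights for those lengths; see also Barral and Fan (2005). To our knowledge, no necessary and sufficient condition for general weights and lengths was known, even on the circle.

Our first result gives such a condition for the uniform kernel of any bounded open convex set, with no regularity or monotonicity of $(w_n)$ or $(h_n)$. It shows that a point of convergence exists only if one can be produced by a deterministic schedule, which forbids some indices, leaves some free, and allows one hit in each of a sequence of blocks. The schedule is then tested by an integral of Shepp's type.

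Our second result is a closed form. It holds for compactly supported Hölder kernels with bounded weights, and for uniform kernels when $w_n=O((\log\log(1/h_n))^{-6})$. If $f$ has a flat minimum $c$ on $U$, then (D) holds if and only if
$$\int_1^\infty\ \sup_{0<r\le1}\Big\{c\sum_{n:\,h_n>r}h_n^d\,I\big(\psi'(-\lambda w_n)\big)-d\log\frac1r\Big\}\frac{d\lambda}{\lambda^2}=\infty.\tag{5}$$

Finally, we work out two critical examples and return to algorithms (1) and (2).

Several ideas in the proofs come from earlier work. The second moment method for coverings is due to Billard (1965). The first-path argument on a tree follows Lyons (1992) and Benjamini et al. (1995), and mixtures of likelihood ratios go back at least to Robbins (1970). The optimization behind (5) is that of the generalized random energy model (Derrida, 1985; see also Mallein, 2015). The analogous question on trees, with identically distributed passage times, is the explosion problem of Pemantle and Peres (1994) and Amini et al. (2013).

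## 2 Assumptions and main results

Throughout, $0<h_n\le1$, $h_n\to0$, $w_n\ge0$, and $f$ is bounded. Lebesgue measure is written $|\cdot|$. The density and the compact set $U$ satisfy one of the following assumptions.

**(F1)** For some $c>0$, $f\ge c$ on a neighbourhood of $U$, and $f=c$ on a ball contained in $U$.

**(F2)** $U$ is the closure of a bounded open set, $f$ is continuous, and $c=\min_Uf$ is positive and attained at only countably many points of $U$.

A similar distinction between flat and thin minima appears for unweighted coverings in Hirayama and Karagulyan (2021). Since the question is local, (F1) with $c=1$ also covers uniform points on the torus.

### 2.1 Uniform kernels and arbitrary weights

**(K1)** $K=|\mathcal C|^{-1}\mathbf 1_{\mathcal C}$, where $\mathcal C$ is a nonempty bounded open convex set.

Put $\bar w_n=\min(w_n,1)$, $v_n=c|\mathcal C|h_n^d$ and $\chi(a)=a-\log(1+a)$. For $A\subset\mathbb N$ and $r>0$, put
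$$v(A)=\sum_{n\in A}v_n,\qquad v_r(A)=\sum_{n\in A}v_n\Big(1-\frac r{h_n}\Big)_+ .$$

**Definition 1.** A *schedule* is a partition of $\mathbb N$ into possibly empty sets $F,A_0,A_1,A_2,\dots$ such that $v(A_m)<\infty$ for $m\ge1$ and
$$\sum_{n\in F}\bar w_nv_n+\sum_{m\ge1}\ \sup_{n\in A_m}\bar w_n<\infty,\tag{6}$$
where $\sup\emptyset=0$. Its exponent is
$$\Phi(r)=v_r(A_0)+\sum_{m\ge1}\min\big\{v_r(A_m),\ \chi(v(A_m))\big\}.$$

We consider the deterministic condition

**(S$_c$)** every schedule satisfies $\displaystyle\int_0^1e^{\Phi(r)}r^{d-1}\,dr=\infty$.

**Theorem 1 (Everywhere divergence for arbitrary weights).** *Let (K1) hold. Under (F1), property (D) is equivalent to (S$_c$). Under (F2), it is equivalent to (S$_{c'}$) holding for every $c'>c$.*

If $w_n\equiv1$, then (6) forces $v(\mathbb N\setminus A_0)<\infty$, and (S$_c$) becomes $\int_0^1e^{v_r(\mathbb N)}r^{d-1}dr=\infty$. For $d=1$ this is Shepp's integral. We claim no novelty for constant weights.

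**Corollary 1.** *Let (K1) and (F1) hold. Suppose that $v_n=1/n$ for large $n$ and that $(w_n)$ is nonincreasing. Then (D) holds if and only if*
$$\sum_{n\ge3}\frac{w_n}{n\log n\,\log\log n}=\infty .$$

At a fixed point the condition is $\sum w_n/n=\infty$. The additional factors correspond to the $\log\log$ law of Bramson (1978) for branching random walks.

### 2.2 An integral test in terms of the rate function

**(K2)** $K$ is nonnegative, Hölder continuous and compactly supported, with $\int K=1$.

**(W)** Either (K2) holds and $(w_n)$ is bounded, or (K1) holds and $w_n=O\big((\log\log(1/h_n))^{-6}\big)$.

We write **(I$_c$)** for condition (5).

**Theorem 2 (Integral test).** *Let (W) hold. Under (F1), property (D) is equivalent to (I$_c$). Under (F2), it is equivalent to (I$_{c'}$) holding for every $c'>c$.*

**Corollary 2.** *Let (F1) hold and $w_n\equiv1$. Let $K(z)$ be proportional to $(1-\|z\|^2)_+^p$ with $p>0$, and let $\mathcal C$ be the unit ball. Suppose that $c|\mathcal C|h_n^d=n^{-1}(1+(\log n)^{-\vartheta})$ for large $n$, where $0<\vartheta<1$. Then (D) holds if and only if $\vartheta\le1/(p+1)$.*

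In this example every point receives infinitely many observations, whatever $\vartheta$ is. What decides (D) is the behaviour of the kernel at the edge of its support.

### 2.3 Application to the algorithms (1) and (2)

**Corollary 3.** *Let (K1) or (K2) hold.*

1. *In (1), let $f_0>0$ and $w_n=\gamma_n/(\Pi_nh_n^d)$. If (D) holds, then almost surely the share $\Pi_nf_0(x)/f_n(x)$ of the initial value tends to $0$ at every $x\in U$. Otherwise, almost surely $f_n(x)=O(\Pi_n)$ at some $x\in U$.*
2. *In (2), let $w_n=\gamma_nh_n^{-d}$ with $\sup_nw_n\|K\|_\infty<1$, and let $Y_n=r(X_n)$ with $r$ continuous. Then (D) holds if and only if, almost surely, $r_n(x)\to r(x)$ for every $x\in U$ and every initial value.*

**Comment.** Some restriction like (W) is necessary. Under (K1), with $w_n\equiv1$ and $v_n=1/n$, the supremum in (5) is bounded, yet (D) holds. The theorems do not treat continuous kernels with unbounded weights, or kernels with unbounded support.

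## 3 Proofs

Below, $C$ and $\kappa$ are positive constants that may change from line to line. In Theorem 1 we replace $w_n$ by $\bar w_n$, which does not change the set where $S$ is finite. The weights are thus bounded in both theorems.

An index $n$ has *level* $j\ge1$ if $e^{-j}<h_n\le e^{1-j}$. We put
$$T_j=\sum_{n\text{ of level }j}w_nh_n^d,\qquad V=[0,1]^d .$$
Given independent Poisson processes $\mathcal P_n$ on $\mathbb R^d$, consider the series
$$\sum_n\sum_{y\in\mathcal P_n}w_nK\big((x-y)/h_n\big).$$
We call it $S^*$ when each $\mathcal P_n$ has intensity $f$, and $S^c$ when each has constant intensity $c$.

The partial sums of all these series are lower semicontinuous. Hence the infimum of a series over a compact set is the increasing limit of the minima of its partial sums. In particular it is measurable, and its finiteness is a tail event.

Let **(D$_c$)** be the property that $S^c=\infty$ on all of $V$ almost surely. By stationarity, $V$ may be replaced by any other cube. Theorems 1 and 2 follow from three propositions.

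**Proposition 1.** *Let (K1) or (K2) hold, with bounded weights. Under (F1), (D) is equivalent to (D$_c$). Under (F2), it is equivalent to (D$_{c'}$) for all $c'>c$.*

**Proposition 2.** *Under (K1), (D$_c$) is equivalent to (S$_c$).*

**Proposition 3.** *Under (W), (D$_c$) is equivalent to (I$_c$).*

They are proved in Sections 3.1, 3.2 and 3.3. The corollaries are proved in Section 3.4.

### 3.1 Proof of Proposition 1

**Lemma 1.** *If $\sup_jT_j/j=\infty$, then almost surely $S$ and $S^*$ are infinite on all of $U$, and (D$_c$) holds for every $c>0$.*

**Proof.** The kernel is bounded below on some ball of radius $2\varepsilon$. Cover $U$ by at most $Ce^{dj}$ subsets $Q$ of diameter at most $\varepsilon e^{-j}$. Let $j$ be large and let $n$ have level $j$. With probability at least $\kappa h_n^d$, the $n$th term is at least $\kappa w_n$ on all of $Q$. By independence, $\mathbb Ee^{-\inf_QS}\le e^{-\kappa T_j}$. So $\mathbb Ee^{-\inf_US}\le Ce^{dj-\kappa T_j}$ for all large $j$, and this expectation is zero. The same argument applies to $S^*$ and $S^c$. ∎

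We next show that (D) is equivalent to the same property for $S^*$. By Lemma 1 we may assume $T_j\le Cj$, so that $\sum w_nh_n^{2d}<\infty$.

For a finite lower semicontinuous function $s\ge0$ on $U$, put $\Psi(s)=e^{-\min_Us}$. Let $g$ be the $n$th term of $S$. Let $G_t$, for $0\le t\le1$, be an independent sum of a Poisson$(t)$ number of copies of $g$. Put
$$p_n=\sup_x\mathbb P(g(x)>0)\le Ch_n^d,\qquad\mu_n=\sup_x\mathbb Eg(x)\le Cw_nh_n^d .$$
Evaluating at a minimizer of $s$ and using Jensen's inequality, we get
$$e^{-\mu_n}\Psi(s)\le\mathbb E\Psi(s+g')\le\Psi(s)\qquad\text{for }g'=g\text{ or }G_t.\tag{7}$$
Differentiation in $t$ gives $\mathbb E\Psi(s+G_1)-\mathbb E\Psi(s+g)=\int_0^1\mathbb E\Delta_t\,dt$, where
$$\Delta_t=\Psi(s+g+G_t)-\Psi(s+g)-\Psi(s+G_t)+\Psi(s).$$

Fix a minimizer $x_0$ of $s$. Then $\Delta_t=0$ unless $g(x_0)>0$ or $G_t(x_0)>0$, and each of these events has probability at most $p_n$. By (7), the conditional expectation of $|\Delta_t|$ given $g$, or given $G_t$, is at most $2\mu_n\Psi(s)$. Hence $\mathbb E|\Delta_t|\le4p_n\mu_n\Psi(s)$. By (7) again, each of $\mathbb E\Psi(s+G_1)$ and $\mathbb E\Psi(s+g)$ is at most $1+4p_n\mu_ne^{\mu_n}$ times the other.

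The product of these factors over $n$ is finite. Replace the terms of a partial sum one at a time and pass to the limit. We find that $\mathbb Ee^{-\inf_US}$ and $\mathbb Ee^{-\inf_US^*}$ vanish together, as claimed.

It remains to compare intensities, ignoring finitely many terms. Under (F1), $S^*$ stochastically dominates $S^c$ on $U$ and has the same law on a small cube in $U$. This proves the first assertion.

Under (F2), for each $c'>c$ there is a cube in $U$ near which $f<c'$. So (D) implies (D$_{c'}$). Conversely, assume (D$_{c'}$) for all $c'>c$. The set $U\cap\{f>c\}$ is covered by countably many cubes, near each of which $f$ exceeds some $c'>c$. So $S^*$ is infinite on that set. Also (D$_{c'}$) forces $\sum w_nh_n^d=\infty$. Thus $S^*$ is almost surely infinite at each of the countably many remaining points. ∎

### 3.2 Proof of Proposition 2

We drop the factor $|\mathcal C|^{-1}$ and assume $w_n\le1$. A *grain of index $n$* is a set $y+h_n\mathcal C$ with $y\in\mathcal P_n$.

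#### A schedule with a finite integral gives a point of convergence

Let $N_A(x)$ be the number of grains with index in $A$ that contain $x$. It is Poisson with mean $v(A)$, so
$$\mathbb P(N_A(x)\le1)=e^{-\chi(v(A))}.$$
Integration over the chords parallel to $z$ gives
$$|\mathcal C\cap(\mathcal C+z)|\le|\mathcal C|\,(1-\|z\|/\operatorname{diam}\mathcal C)_+ .$$
So the mean number $b$ of these grains that contain both $x$ and $y$ is at most $v_r(A)$, where $r=\|x-y\|/\operatorname{diam}\mathcal C$. Let $N'$ count those that contain $y$ but not $x$. For $l\in\{0,1\}$,
$$\mathbb P(N_A(x)\le l,\,N_A(y)\le l)\le\mathbb P(N_A(x)\le l)\,\mathbb P(N'\le l)\le e^b\,\mathbb P(N_A(x)\le l)^2 .$$
The left side is also at most $\mathbb P(N_A(x)\le l)$.

Consider the decreasing compact sets
$$E_M=\{x\in V:\ N_{A_0\cap[1,M]}(x)=0,\ \ N_{A_m}(x)\le1\text{ for }1\le m\le M\}.$$
Different blocks are independent, so the two bounds give
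$$\mathbb P(x,y\in E_M)\le e^{\Phi(r)}\,\mathbb P(x\in E_M)^2 .$$
If the integral of the schedule is finite, it follows that $\mathbb E|E_M|^2\le C(\mathbb E|E_M|)^2$ uniformly in $M$. Hence $\bigcap_ME_M\ne\emptyset$ with positive probability.

Condition on the grains with index outside $F$, and fix $x$ in this intersection. These grains contribute at most $\sum_{m\ge1}\sup_{A_m}w_n$ to $S^c(x)$. The others contribute a variable of mean $\sum_Fw_nv_n$. By (6), property (D$_c$) fails.

#### A point of convergence gives a schedule with a finite integral

Assume that (D$_c$) fails. Place in $F$ the indices with $w_n=0$ and the finitely many with $v_n>1$, and delete them from the series. A remaining index has *class* $k\ge0$ if $2^{-k-1}<w_n\le2^{-k}$.

The closed dyadic subcubes of $V$ form a tree in which each vertex has $2^d$ children. Let $\pi_n(j)$ be the mean number of grains of index $n$ that contain a given cube of generation $j$, and put $\pi_n(-1)=0$. For each $j$, only finitely many $\pi_n(j)$ are nonzero.

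Suppose that $\mathcal C$ contains a ball of radius $\varrho$, and let $0<u<1$. By convexity, the centres of the balls of radius $u\varrho$ contained in $\mathcal C$ fill a volume at least $(1-u)^d|\mathcal C|$. Hence, for some $c_1\ge1$,
$$\pi_n(j)\ge v_n\big(1-c_12^{-j}/h_n\big).\tag{8}$$

Let $\tau_k(j)$ be the sum of $\pi_n(j)$ over class $k$. We label the vertices of the tree independently. The label of a vertex of generation $j$ consists of independent unit-rate Poisson processes on the intervals $(\tau_k(j-1),\tau_k(j)]$, one for each $k$. Along an infinite path these join into point sets $\eta_k\subset(0,\infty)$. The *cost* of the path is $\sum_k2^{-k}\#\eta_k$.

**Lemma 2.** *With positive probability, some infinite path has finite cost.*

**Proof.** Fix $J$ and consider functions on the finite set of cubes $Q$ of generation $J$. Put $\Psi(s)=e^{-\min s}$. A grain $B$ of index $n$ defines the function $g_B(Q)=w_n\mathbf 1\{Q\subset B\}$. We have $S^c(x)\ge\sum_Bg_B(Q)$ for $x\in Q$.

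Write $g_B=\sum_Wg_{B,W}$, where $g_{B,W}(Q)=w_n\mathbf 1\{Q\subset W\}$ and $W$ runs over the maximal cubes of generation at most $J$ contained in $B$. These pieces have disjoint supports, so at most one is nonzero at a given minimizer of $s$. Therefore
$$\Psi(s+g_B)-\Psi(s)\le\sum_W\big(\Psi(s+g_{B,W})-\Psi(s)\big).\tag{9}$$

Let $\mu_0$ be the intensity measure of the nonzero functions $g_B$, and $\mu_1$ that of their pieces. Both are finite and finitely supported. Let $s_t$ be the sum of the points of a Poisson process of intensity $(1-t)\mu_0+t\mu_1$. By (9),
$$\frac d{dt}\mathbb E\Psi(s_t)=\int\mathbb E\big[\Psi(s_t+g)-\Psi(s_t)\big]\,(\mu_1-\mu_0)(dg)\ge0 .$$
Thus $\mathbb E\Psi(s_1)\ge\mathbb Ee^{-\inf_VS^c}>0$, uniformly in $J$.

In $s_1$, each cube of generation $j\le J$ independently receives a Poisson number of pieces of class $k$, with mean $\tau_k(j)-\tau_k(j-1)$. Each such piece has height at least $2^{-k-1}$. So the least cost $M_J$ of a path to generation $J$ satisfies $\inf_J\mathbb Ee^{-M_J/2}>0$. Since $M_J$ is nondecreasing, it is bounded with positive probability. König's lemma completes the proof. ∎

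**Lemma 3.** *For each vertex $u$, let $R(u)\ge0$ be a function of the labels from the root to $u$. Suppose that $R$ is a martingale of mean one along each fixed path. Then, with positive probability, some path $(u_j)$ has finite cost and satisfies $\sum_j2^{-dj}R(u_j)<\infty$.*

**Proof.** Call a vertex *good* if it lies on an infinite path from the root of cost at most $M$. By Lemma 2, we can choose $M$ so that the event $\mathcal G$ that the root is good has positive probability. Order the children of every vertex uniformly at random, independently of everything else. On $\mathcal G$, let $u_0$ be the root and let $u_{j+1}$ be the first good child of $u_j$. This path has cost at most $M$.

Let $\mathcal L$ be the set of siblings of the vertices $u_{j+1}$ that come after them in the order, with $\mathcal L=\emptyset$ off $\mathcal G$. A vertex $u$ belongs to $\mathcal L$ exactly when some earlier sibling of $u$ is good and no earlier sibling of a strict ancestor of $u$ is good. This event does not depend on the labels of $u$ and its descendants.

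Let $u$ have generation $j+1\le J$ and parent $\hat u$. Summing over the vertices $y$ of generation $J$ in the subtree of $u$, we obtain from the martingale property
$$\mathbb E\Big[\mathbf 1_{\{u\in\mathcal L\}}\sum_y2^{-dJ}R(y)\Big]=2^{-d(j+1)}\,\mathbb E\big[\mathbf 1_{\{u\in\mathcal L\}}R(\hat u)\big].$$
The subtrees of the elements of $\mathcal L$ are disjoint, so the left sides add up to at most $1$.

Given all the labels and the orders that determine $u_j$, the vertex $u_{j+1}$ is the last child of $u_j$ with probability at most $2^{-d}\le1/2$. Consequently
$$\tfrac12\sum_{j<J}2^{-d(j+1)}\,\mathbb E\big[\mathbf 1_{\mathcal G}R(u_j)\big]\le1 .$$
Letting $J\to\infty$ proves the lemma. ∎

We now choose the martingale. Let $\eta=\{t_1<t_2<\cdots\}\subset(0,\infty)$. Put $t_0=0$, and $t_n=\infty$ if $n>\#\eta$. Define $\theta(t)=(1+t-t_{i-1})^{-2}$ on $(t_{i-1},t_i]$, and
$$\ell(t)=\int_0^t(1-\theta)+\sum_{i\ge1:\,t_i\le t}\log\theta(t_i),$$
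$$R_k(\eta,t)=1-2^{-k-1}+\sum_{n\ge1}2^{-k-n-1}e^{\ell(t\wedge t_n)} .$$

When $\eta$ is a unit-rate Poisson process, $e^{\ell(t)}$ is the likelihood ratio for the bounded predictable intensity $\theta$. By optional stopping, $R_k(\eta,\cdot)$ is a martingale of mean one.

The classes are independent, so Lemma 3 applies to $R(u_j)=\prod_kR_k(\eta_k,\tau_k(j))$. In this product only finitely many factors differ from $1$. Fixing one realization, we obtain *deterministic* finite sets $\eta_k$ such that
$$\sum_k2^{-k}\#\eta_k<\infty,\qquad\sum_j2^{-dj}\prod_kR_k(\eta_k,\tau_k(j))<\infty.\tag{10}$$
The next lemma converts these sets into a schedule.

**Lemma 4.** *Let $k\ge0$ and $\#\eta=N<\infty$. There are disjoint intervals in $(0,\infty)$, namely a half-line $P_0$ and at most $4N$ bounded intervals $P_l$, whose union has a complement of length $32(N+k+1)$, with the following property. Let $a\ge0$, let $q:(0,\infty)\to[0,1]$ be measurable with $q=1$ on $(a,\infty)$, and let $\int_0^a(1-q/3)\le\tau<\infty$. Then*
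$$\phi:=\int_{P_0}(1-q)+\sum_{l\ge1}\min\Big\{\int_{P_l}(1-q),\ \chi(|P_l|)\Big\}\le\log\frac{R_k(\eta,\tau)}{1-2^{-k-1}} .$$

**Proof.** Put $z_0=32(k+1)$, and $z_i=\max(z_{i-1},t_i)+32$ for $1\le i\le N$. Let $O_i=(z_{i-1},t_i]$ for $i\le N$; this set may be empty. Let $O_{N+1}=(z_N,\infty)$. These are the idle periods of a queue with arrivals at the times $t_i$, and $O_i\subset(t_{i-1},t_i]$. Take $P_0=O_{N+1}$, and cut each nonempty $O_i$ with $i\le N$ into four equal intervals $P_l$. The complement has the stated length.

If no $O_i$ meets $(0,a)$, then $\phi=0$ and the inequality holds. Otherwise, let $n$ be the largest index for which $O_n$ meets $(0,a)$. Put
$$O=\bigcup_{i\le n}O_i,\qquad s=\tau\wedge t_n,\qquad a'=a\wedge t_n,\qquad b=32(n+k).$$
The set $(0,t_n)\setminus O$ has length $b$ and lies in $(0,z_{n-1}]\subset(0,a')$. Put also
$$Z=\int_{O\cap(0,s]}q,\qquad\Sigma=\sum_{i\ge1:\,t_i\le s}\log(1+|O_i|/4).$$

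*Upper bound for $\phi$.* For the quarters of an $O_i$ with $t_i\le s$, bound the minimum by the average of its two arguments. For all other intervals, bound it by $\int(1-q)$. This gives
$$\phi\le|O\cap(0,s\vee a']|-\frac Z2-2\Sigma=(s\vee a')-b-\frac Z2-2\Sigma .$$
If $a'>s$, then $s=\tau\ge\int_0^{a'}(1-q/3)$, and so
$$a'-s\le\frac13\int_0^{a'}q\le\frac13\,(b+Z+a'-s).$$
Thus $a'-s\le(b+Z)/2$. In all cases,
$$\phi\le s-b/2-2\Sigma.\tag{11}$$

*Lower bound for $\ell(s)$.* The integral of $\theta$ over each gap is at most $1$, so $\int_0^s\theta\le n$. For $t_i\le s$, write $t_i-t_{i-1}=b_i+|O_i|$. There are at most $n$ such indices, and $\sum b_i\le b$. Since $1+b_i+|O_i|\le8(1+b_i/8)(1+|O_i|/4)$, we have
$$-\log\theta(t_i)\le2\log8+b_i/4+2\log(1+|O_i|/4).$$
Hence $\ell(s)\ge s-6n-b/4-2\Sigma$. Together with (11), this yields
$$\ell(s)-\phi\ge b/4-6n=8k+2n\ge(k+n+1)\log2 .$$
Therefore $R_k(\eta,\tau)\ge2^{-k-n-1}e^{\ell(s)}\ge e^\phi$. ∎

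*Construction of the schedule.* For each $k$, list the indices of class $k$ by nonincreasing $h_n$. Assign to them consecutive open intervals $\mathcal I_n$ of lengths $v_n\le1$, starting from $0$. Apply Lemma 4 to $\eta_k$, and write $N_k=\#\eta_k$. Distribute the indices as follows.

- Those with $\mathcal I_n\subset P_0$ go to $A_0$.
- For each $l\ge1$, those with $\mathcal I_n\subset P_l$ form one block $A_m$.
- All others go to $F$.

An interval $\mathcal I_n$ of the last kind either lies outside $\bigcup_lP_l$ or contains one of at most $5N_k+1$ endpoints. So the contribution of all the classes to (6) is at most
$$\sum_k2^{-k}\big[32(N_k+k+1)+(5N_k+1)+4N_k\big].$$
This is finite by (10), so we have defined a schedule.

Let $r\ge3c_12^{-j}$. In class $k$, put $q=\min(1,r/h_n)$ on $\mathcal I_n$ and $q=1$ elsewhere. Let $a$ be the sum of $v_n$ over the indices of the class with $h_n>r$. Then $q=1$ on $(a,\infty)$, and (8) gives $\tau_k(j)\ge\int_0^a(1-q/3)$.

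Since $\chi$ is increasing, class $k$ contributes at most the quantity $\phi$ of Lemma 4 to $\Phi(r)$. As $\prod_k(1-2^{-k-1})>0$, we conclude that
$$e^{\Phi(r)}\le C\prod_kR_k(\eta_k,\tau_k(j)).$$
Integrate against $r^{d-1}dr$ over $[3c_12^{-j},6c_12^{-j}]$ and sum over $j\ge0$. By (10), the integral of the schedule is finite, so (S$_c$) fails. ∎

### 3.3 Proof of Proposition 3

Put $H(u)=1-(1+u)e^{-u}$. This function increases from $0$ to $1$, satisfies $H(u)\le u$, and obeys
$$\int_\lambda^\infty H(ty)\frac{dt}{t^2}=\frac{1-e^{-\lambda y}}\lambda,\qquad\int_0^\infty H(ty)\frac{dt}{t^2}=y.\tag{12}$$
From (4),
$$\Xi(u):=I(\psi'(-u))=-u\psi'(-u)-\psi(-u)=\int H(uK(z))\,dz .$$

The terms of level $i$ in $S^c(x)$ add up to a compound Poisson variable. Let $\nu_i$ be its Lévy measure, which is finite and independent of $x$. For $\lambda\in[0,\infty]$, put
$$e_i(\lambda)=\int H(\lambda y)\,\nu_i(dy),\qquad m_i(\lambda)=\int ye^{-\lambda y}\,\nu_i(dy),$$
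$$D_j(\lambda)=\sum_{i\le j}e_i(\lambda)=c\sum_{h_n>e^{-j}}h_n^d\,\Xi(\lambda w_n).$$
For a real sequence $L=(L_j)_{j\ge1}$, put
$$\mathcal T(L)=\int_1^\infty\sup_j\big(D_j(\lambda)-L_j\big)_+\frac{d\lambda}{\lambda^2}.$$
A bounded change of $L$ does not affect the finiteness of $\mathcal T(L)$. Condition (I$_c$) says that $\mathcal T(L)=\infty$ for $L_j=dj$.

By (12), the last integral is at least $\kappa T_j-dj$ for every $j$. So if $\sup_jT_j/j=\infty$, then (I$_c$) holds, and (D$_c$) holds by Lemma 1. From now on we assume $T_j\le Cj$. Put $L_j^\pm=dj\pm(\log j)^3$.

**Lemma 5.** *If $\mathcal T(L^+)<\infty$, then $\mathcal T(L^-)<\infty$.*

**Proof.** We claim that for large $j$,
$$1\le\lambda\le(\log j)^6\ \text{ and }\ D_j(\lambda)\ge dj/2\quad\Longrightarrow\quad D_j(2\lambda)-D_j(\lambda)\ge2(\log j)^3.\tag{13}$$
Note that $H(2u)\ge(1+\kappa)H(u)$ for $u$ in any fixed bounded interval.

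Suppose that (K2) holds, with Hölder exponent $\beta$. For $u>1/\|K\|_\infty$, the kernel takes the value $1/u$ somewhere. Hence $1/2\le uK\le3/2$ on a ball of radius $\kappa u^{-1/\beta}$. Since $\Xi$ is bounded, this and the preceding remark give
$$\Xi(2u)-\Xi(u)\ge\kappa(1+u)^{-d/\beta}\,\Xi(u)\qquad(u\ge0).$$
Therefore $D_j(2\lambda)-D_j(\lambda)\ge\kappa\lambda^{-d/\beta}D_j(\lambda)$, which implies (13).

In the other case of (W), the levels $i\le j^{1/3}$ contribute at most $C\lambda j^{2/3}=o(j)$ to $D_j(\lambda)$, because $\Xi(u)\le u$. On the other levels, $\lambda w_n\le C$. Hence $D_j(2\lambda)-D_j(\lambda)\ge\kappa j$, and (13) holds again.

For large $j$, the inequality $D_j(\lambda)<dj/2$ implies $D_j(\lambda)\le L_j^-$. If $\lambda>(\log j)^6$, then $L_j^+-L_j^-\le2\sqrt\lambda$. Combining these facts with (13), we get
$$\sup_j\big(D_j(\lambda)-L_j^-\big)_+\le\sup_j\big(D_j(2\lambda)-L_j^+\big)_++2\sqrt\lambda+C .$$
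Integration against $\lambda^{-2}d\lambda$ proves the lemma. ∎

**Lemma 6.** *Let $L_1,\dots,L_J>0$. There are $0<\lambda_1\le\dots\le\lambda_J\le\lambda_{J+1}=\infty$ such that*
$$\sum_{i\le j}e_i(\lambda_i)\le L_j\quad(j\le J),\qquad\text{with equality whenever }\lambda_j<\lambda_{j+1}.\tag{14}$$
*They satisfy*
$$\sum_{i\le J}m_i(\lambda_i)=\int_0^\infty\max_{j\le J}\big(D_j(t)-L_j\big)_+\frac{dt}{t^2}.\tag{15}$$

**Proof.** Raise a common value of the $\lambda_i$ from $0$ as far as the inequalities allow. If this stops at a finite value, some constraint is an equality. Freeze the variables up to the last such constraint, and continue with the others. This yields (14).

For $t>0$, the set $\{i:\lambda_i<t\}$ is empty or is an initial segment ending at an equality in (14). The differences $e_i(t)-e_i(\lambda_i)$ are nonnegative on this set and nonpositive off it. Thus
$$\max_{j\le J}\big(D_j(t)-L_j\big)_+=\sum_{i:\,\lambda_i<t}\big(e_i(t)-e_i(\lambda_i)\big).$$
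By (12), $\int_\lambda^\infty(e_i(t)-e_i(\lambda))\,t^{-2}dt=m_i(\lambda)$. This gives (15). ∎

#### (I$_c$) implies (D$_c$)

By Lemma 5, $\mathcal T(L^+)=\infty$. Put $K_i(z)=\inf\{K(z'):\|z'-z\|\le i^{-p}\}$. Under either (K1) or (K2), we can fix $p$ so that $\int(K-K_i)\le Ci^{-3}$. A tilde will mark quantities computed with $K_i$ in place of $K$ at level $i$. By (12),
$$\sum_i\int_0^\infty\big(e_i(t)-\tilde e_i(t)\big)\frac{dt}{t^2}=c\sum_iT_i\int(K-K_i)<\infty .$$
The integrands are nonnegative, so $\tilde{\mathcal T}(L^+)=\infty$ as well.

Choose nested dyadic partitions $\mathcal Q_i$ of $V$, with cells of diameter at most $e^{-i}i^{-p}$ and $\#\mathcal Q_i\le Ce^{di}i^{pd}$. Let $\xi_i(x)$ be the sum of the terms of level $i$, computed with $K_i$ at the centre of the cell of $\mathcal Q_i$ that contains $x$. Then $S^c(x)\ge\sum_i\xi_i(x)$. Take $L_j=L_j^++A$, with $A$ so large that $\sum_j\#\mathcal Q_j\,e^{-L_j}\le1/2$.

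Fix $J$ and apply Lemma 6 to the tilded quantities. Write $\tilde m_i=\tilde m_i(\lambda_i)$. For finite $\lambda$,
$$\mathbb Ee^{-\lambda\xi_i(x)}=e^{-\tilde e_i(\lambda)-\lambda\tilde m_i(\lambda)}.$$
Whenever $\lambda_j<\lambda_{j+1}$, Markov's inequality and the equality in (14) therefore give
$$\mathbb P\Big(\sum_{i\le j}\lambda_i\big(\xi_i(x)-\tilde m_i\big)<0\Big)\le e^{-L_j}.$$
This event depends only on the cell of $\mathcal Q_j$ containing $x$. So with probability at least $1/2$, none of these events occurs. In that case, for all $x\in V$,
$$\sum_{i:\,\lambda_i<\infty}\big(\xi_i(x)-\tilde m_i\big)=\int_0^\infty\sum_{i:\,\lambda_i<t}\lambda_i\big(\xi_i(x)-\tilde m_i\big)\frac{dt}{t^2}\ge0 .$$
Thus $\mathbb P(\inf_VS^c\ge\sum_{i\le J}\tilde m_i)\ge1/2$. By (15), the sum tends to infinity with $J$. The zero–one law now gives (D$_c$).

#### If (I$_c$) fails, then (D$_c$) fails

By Lemma 5, $\mathcal T(L^-)<\infty$. Since each $D_j$ is nondecreasing, we can take $L_j=L_j^-+A$ with $L_j>D_j(1)$ for all $j$. Fix $J$ and apply Lemma 6. Then $\sum_im_i(\lambda_i)\le\mathcal T(L)<\infty$. No constant below depends on $J$.

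For $y>0$, put $\theta_i(y)=\min(1,e^{2-\lambda_iy})$. Define
$$W_j(x)=\prod_{i\le j}\Big[e^{\int(1-\theta_i)\,d\nu_i}\prod_y\theta_i(y)\Big],$$
where the inner product runs over the nonzero contributions $y$ of the Poisson points of level $i$ to $S^c(x)$. Under the probability $\mathbb Q_x=W_J(x)\,\mathbb P$, these contributions form independent Poisson processes of intensities $\theta_i\nu_i$. The sum $S_J^c(x)$ of the first $J$ levels thus has $\mathbb Q_x$-mean at most $e^2\mathcal T(L)$.

For $0<\delta\le1$, the exponential formula gives
$$\frac1\delta\log\mathbb E_{\mathbb Q_x}W_j(x)^\delta=\sum_{i\le j}\int H_\delta(\theta_i)\,d\nu_i,\qquad H_\delta(\theta)=1-\theta-\theta\,\frac{1-\theta^\delta}\delta .$$
We claim that
$$H_\delta\big(\min(1,e^{2-t})\big)\le H(t)/H(1/\delta)\qquad(0\le t\le\infty).\tag{16}$$
For $t\le2$, the left side is $0$. For $t\ge1/\delta$, the right side is at least $1$. For $2<t<1/\delta$, we have $(1-e^{-\delta(t-2)})/\delta\ge(t-2)/2$, so the left side is at most $1-te^{2-t}/2\le H(t)$. This proves (16).

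Take $1/\delta=1+2\log j$. By (14) and (16),
$$\delta^{-1}\log\mathbb E_{\mathbb Q_x}W_j(x)^\delta\le L_j/H(1/\delta)\le L_j+C .$$
So, except on an event of $\mathbb Q_x$-probability at most $1/(8j^2)$,
$$\log W_j(x)\le L_j+C+(1+2\log j)\log(8j^2)\le dj-2\log j+C .$$
Hence there is a constant $M$ such that the event
$$\mathcal E_x=\big\{S_J^c(x)\le M,\ \ W_j(x)\le Me^{dj}j^{-2}\text{ for all }j\le J\big\}$$
has $\mathbb Q_x$-probability at least $1/2$. The variable $Z_J=\int_VW_J(x)\mathbf 1_{\mathcal E_x}\,dx$ therefore satisfies $\mathbb EZ_J\ge1/2$.

For a pair $x,x'$, let $j$ be the least integer in $[1,J]$ with $\|x-x'\|>e^{-j}\operatorname{diam}(\operatorname{supp}K)$, or $j=J$ if there is none. The factors of levels above $j$ in $W_J(x)$ and $W_J(x')$ are independent of each other and of the lower levels, and have mean one. Consequently
$$\mathbb E\big[W_J(x)\mathbf 1_{\mathcal E_x}W_J(x')\mathbf 1_{\mathcal E_{x'}}\big]\le Me^{dj}j^{-2}\,\mathbb EW_j(x')=Me^{dj}j^{-2}.$$
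The pairs with a given $j$ have measure at most $Ce^{-dj}$, so $\mathbb EZ_J^2\le C$. It follows that
$$\mathbb P\big(\min_VS_J^c\le M\big)\ge\mathbb P(Z_J>0)\ge\kappa$$
for every $J$. Letting $J\to\infty$ shows that (D$_c$) fails. ∎

### 3.4 Proofs of the corollaries

**Proof of Corollary 1.** We may assume $w_1\le1$. For large $N$ and $h_{N+1}\le r<h_N$, we have $\sum_{n\le N}v_nr/h_n=O(1)$. Also $\int_{h_{N+1}}^{h_N}r^{d-1}dr\asymp N^{-2}$. So the integral of a schedule is finite exactly when $\sum_NN^{-1}e^{-\Gamma(N)}<\infty$, where
$$\Gamma(N)=v(F\cap[1,N])+\sum_{m\ge1}\big(v(A_m\cap[1,N])-\chi(v(A_m))\big)_+ .$$
Put $n_i=\lceil\exp(e^{2^i})\rceil$ for $i\ge1$, and $n_0=0$. By condensation, the series in the corollary converges if and only if $\sum_iw_{n_i}<\infty$.

Suppose that it converges. For large $i$, cut $(n_i,n_{i+1}]$ into three blocks, each with $v(A_m)\ge\frac14\log n_{i+1}$. Put the remaining indices in $A_0$. This is a schedule, and $\Gamma(N)\ge3\cdot2^{i+1}-C$ for $N>n_{i+1}$. Hence
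$$\sum_NN^{-1}e^{-\Gamma(N)}\le C+C\sum_ie^{2^{i+2}-3\cdot2^{i+1}}<\infty,$$
and (D) fails.

Conversely, suppose that some schedule has a finite integral. Since $\Gamma$ is nondecreasing, $\Gamma(n_i)\ge2^i-C$. Let $a_i$ be $v(F\cap(n_{i-1},n_i])$ plus the number of blocks whose term in $\Gamma$ first becomes positive in $(n_{i-1},n_i]$. Such a block has $v(A_m)\le C\log n_i$, so its term never exceeds $\log(1+v(A_m))\le C2^i$. Therefore
$$2^i\le C+C\sum_{l\le i}2^la_l .$$
Dividing by $2^i$ and summing gives $\sum_{l\le i}a_l\ge\kappa i-C$.

Each block counted in $a_i$ contains an index at most $n_i$. So (6) implies $\sum_ia_iw_{n_i}<\infty$. Summation by parts then gives $\sum_iw_{n_i}<\infty$. ∎

**Proof of Corollary 2.** We have $\Xi(\lambda)=|\mathcal C|(1-\varepsilon)$, where
$$\varepsilon=|\mathcal C|^{-1}\int_{\mathcal C}(1+\lambda K)e^{-\lambda K}\asymp\lambda^{-1/p}.$$
With $t=\log N$,
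$$c|\mathcal C|\sum_{n\le N}h_n^d=t+\frac{t^{1-\vartheta}}{1-\vartheta}+O(1),\qquad d\log(1/h_N)=t+O(1).$$
For large $\lambda$, the supremum in (5) is therefore
$$\sup_{t\ge0}\Big\{\frac{1-\varepsilon}{1-\vartheta}\,t^{1-\vartheta}-\varepsilon t\Big\}+O(1)\asymp\lambda^{(1-\vartheta)/(p\vartheta)} .$$
The integral in (5) diverges exactly when $1-\vartheta\ge p\vartheta$. ∎

**Proof of Corollary 3.** Part 1 follows from $f_n(x)/\Pi_n\uparrow f_0(x)+S(x)$.

For part 2, let $a_n$ be the $n$th term of $S(x)$. Two runs of (2) differ at time $n$ by their initial difference multiplied by $\prod_{k\le n}(1-a_k)$. If $S(x)<\infty$, this product has a positive limit. Runs with different initial values then cannot both converge to $r(x)$.

Since $K$ has compact support and $r$ is continuous, there are $\varepsilon_n\to0$ such that
$$|r_n(x)-r(x)|\le(1-a_n)\,|r_{n-1}(x)-r(x)|+a_n\varepsilon_n .$$
If $S(x)=\infty$, this gives $r_n(x)\to r(x)$. ∎
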